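# On Beating the Best Gaussian Kernel Density Estimator in Large Samples: Possible in the Plane, Impossible on the Line

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We ask whether one density estimator can have, at every square integrable density, a mean integrated squared error no larger than that of the Gaussian kernel estimator with the best bandwidth in $[n^{-A},n^{A}]$. For large sample sizes $n$, this is possible if and only if the dimension is at least two. On the line every estimator, local likelihood included, loses at some density, and the smallest worst case loss is $n^{-1/4+o(1)}$ times the leading variance term. In the plane the largest guaranteed gain is $n^{-1/2+o(1)}$ times that term.

Keywords: local likelihood ; kernel density estimator ; oracle bandwidth ; minimax regret ; critical dimension

## 1. INTRODUCTION

Copas (1995), Hjort and Jones (1996) and Loader (1996) introduced local likelihood as a competitor to the kernel estimator
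$$\tilde f_h(x)=\frac1n\sum_{i=1}^nK_h(X_i-x),\qquad K_h(u)=h^{-d}K(u/h),\tag{1.1}$$
where $X_1,\dots,X_n$ is a random sample from a density $f$ on $\mathbb R^d$. Ideally, a locally fitted model would gain where it is nearly right and lose nothing where it is wrong.

Kim, Park and Kim (2001) showed that, for $d=1$, small $h$ and up to four parameters, the estimators of Copas and of Hjort and Jones share their leading bias and variance. With two parameters the variance is that of (1.1), and the factor $f''$ in the bias becomes $(f-f_0)''$, where $f_0$ is the locally fitted density. This helps at some densities and hurts at others. Hall and Tao (2002) found that, in the absence of edge effects, the local log-linear fit has a larger integrated squared bias than (1.1).

One would like to know whether a better model, likelihood or bandwidth rule could remove all such losses. Write $R(\hat f,f)=\mathrm E\|\hat f-f\|^2$, with $\|\cdot\|$ the $L_2$ norm. In its most general form, the question is whether any estimator at all satisfies
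$$R(\hat f,f)\le\min_hR(\tilde f_h,f)\quad\text{for every }f.\tag{1.2}$$
The right hand side uses a bandwidth that depends on the unknown $f$.

The closest results known to us are approximate versions of (1.2). Stone (1984) proved that cross-validation is asymptotically as good as the best bandwidth at each bounded density, for suitable compactly supported kernels. Rigollet and Tsybakov (2007, Theorem 5.1) obtained (1.2) for bounded densities with a factor $1+C/\log n$ and a remainder $C(\log n)^3/n$. In the other direction, Cline (1988) characterized the kernels that cannot be improved by another kernel, and the Gaussian kernel is one of them. Hall and Marron (1991) gave lower bounds for bandwidth selectors. Neither result excludes an estimator of a different form.

This paper decides (1.2) for the Gaussian kernel, a polynomial range of bandwidths and large $n$. The answer is negative on the line and affirmative in every higher dimension. The plane is the critical case. There the cost of not knowing the bandwidth and the available gain have the same order, and the answer comes from comparing their constants.

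## 2. RISK PROPERTIES

We make the following assumptions :

(A.1) $K$ is the standard normal density on $\mathbb R^d$ ;

(A.2) $f$ belongs to the class $\mathcal F$ of all square integrable densities on $\mathbb R^d$ ;

(A.3) $h$ belongs to $I_n=[n^{-A},n^A]$, where $A\ge1$ is fixed.

The leading term of the integrated variance of (1.1) is $\|K\|^2/(nh^d)$. We therefore measure regret by
$$r_n=\inf_{\hat f}\ \sup_{f\in\mathcal F}\ \sup_{h\in I_n}\ nh^d\,\{R(\hat f,f)-R(\tilde f_h,f)\},\tag{2.1}$$
where the infimum is over all estimators. In the theorems, $c$ and $C$ are positive constants. They and the required size of $n$ depend only on $d$ and $A$.

**Theorem 1.** *Let $d=1$. Under (A.1)–(A.3), for all large $n$,*
$$c\,n^{-1/4}\le r_n\le n^{-1/4}e^{C\sqrt{\log n}}.$$
*The lower bound already holds for bandwidths of order $n^{-1/4}$ and infinitely differentiable densities lying between $1/3$ and $3$ times $\frac12\operatorname{sech}^2x$.*

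Thus no univariate estimator satisfies (1.2), whatever local model and data-driven bandwidth it uses. The unfavourable density depends on $n$. With one more dimension the sign changes :

**Theorem 2.** *Let $d\ge2$. Under (A.1)–(A.3), for all large $n$ there is an estimator $\hat f$ such that*
$$R(\hat f,f)\le R(\tilde f_h,f)-\frac{n^{-1/2}e^{-C\sqrt{\log n}}}{nh^d}\qquad\text{for all }f\in\mathcal F,\ h\in I_n.$$
*For $d=2$ the exponent $1/2$ is sharp, since $r_n\ge-Cn^{-1/2}(\log n)^4$.*

**Remark 1.** The estimator may be taken to be a probability density. Projection onto the closed convex set $\{g\ge0,\int g\le1\}$ does not increase the loss. Spreading the missing mass at height at most $\varepsilon$ adds at most $3\varepsilon$.

**Remark 2.** In the plane, most densities allow an improvement that can be detected from the data and pays for choosing $h$. At the remaining densities, cross-validation costs about $1.392$ in a unit defined in Section 3, while three corrections together gain at least $1.46$. One correction removes low frequency bias. The other two are filtered versions of
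$$\int K_h(x-t)\log\frac{\tilde f_h(x)}{\tilde f_h(t)}\,\{dF_n(t)-\tilde f_h(t)\,dt\},$$
where $F_n$ is the empirical distribution. This expression resembles the multiplicative correction of Jones, Linton and Nielsen (1995). It is exactly orthogonal to the residual $dF_n-\tilde f_h\,dt$, and it gains because the variance of the counts depends on the density. Related ideas appear in Stein (1981), Brown and Farrell (1985) and Brown (1988).

**Remark 3.** The planar constants are computed for the Gaussian kernel only. The guaranteed gain is small and the required $n$ is very large, so the estimator is not proposed for practical use.

## 3. PROOFS

Throughout, $n$ is large and all bounds are uniform in $f$ and $h$. To work *at bandwidth $h$* means to use
$$N=\sum_i\delta_{X_i/h},\quad\lambda(x)=nh^df(hx),\quad W=N-\lambda,$$
$$Y=N-KN,\quad y=\lambda-K\lambda,\quad e=\lambda-KN=Y-W.$$
Kernels written with capital letters act by convolution. In these units the kernel estimator is $KN$, its target is $\lambda$, and squared errors are multiplied by $n^2h^d$.

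A *filter* is a real Schwartz function $\psi$. We write $\check\psi$ for its Fourier transform and $\psi^\circ=\psi-K\psi$, so that $\psi*Y=\psi*y+\psi^\circ*W$. Frequency integrals are taken with respect to $d\xi/(2\pi)^d$. Put $\kappa=e^{-|\xi|^2/2}$ and $\alpha=1-\kappa$. The norm of the Sobolev space $H^d$ is $\|\cdot\|_*$.

Let $\check\beta=(1+|\xi|^2)^{-d}$. Then $\beta$ is a positive Lipschitz density with exponential tails, and every filter is the convolution of $\beta$ with a filter. Put
$$\theta=e^{\sqrt{\log n}},\quad\Lambda_0=\sqrt n\,\theta^{-5},\quad\Lambda=\Lambda_0+\sup\beta*\lambda,\quad\hat\Lambda=\Lambda_0+\sup\beta*N.$$
Note that $\sup\beta*\lambda$ is comparable to the largest $\lambda$-mass of a unit cube.

Let $\ell^2=\lceil n^{1/2}\rceil$ if $d=1$ and $\ell^2=\lceil n^{2/5}\rceil$ if $d\ge2$, and put
$$m=K_\ell\lambda,\quad\hat m=K_\ell N,\quad Z=\beta*Y,\quad\phi=\sum_{0\le j<\ell^2}K^j\beta.$$
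Then $\phi*Y=\beta*(N-\hat m)$. Since $\check\phi\le\check\beta\min(\ell^2,1/\alpha)$, we have $\|\phi\|_*^2\le C\ell^3$ if $d=1$ and $\|\phi\|_*^2\le C\ell^2$ otherwise.

An event holds *with overwhelming probability* (w.o.p.) if, for every $p$, it fails with probability at most $\exp(-\log^pn)$ for large $n$. We write $U\prec V$ if for every $p$ there is a $C$ with $\mathrm P(|U|>V\log^Cn)\le\exp(-\log^pn)$. We write $U\lesssim V$ if $|U|\le\theta^CV$, w.o.p. when these are random. Polynomially many such bounds hold simultaneously. By nets they extend to the Lipschitz families of shifts and bandwidths used below.

**Lemma 1.** *Let $g$ be nonrandom.*

*(i) $\langle W,g\rangle\prec\Lambda^{1/2}\|g\|_*$. For $g=\beta,\phi,K_\ell,\partial_jK_\ell$ the same bound holds for $\sup|g*W|$. In particular $\hat\Lambda/\Lambda=1+o(1)$ w.o.p.*

*(ii) Let $F$ be a symmetric statistic with $|F|\le n^C$. If resampling $X_1$ changes $F$ by $\prec b$, where $b\ge n^{-C}$ is nonrandom, then $F-\mathrm EF\prec\sqrt n\,b$.*

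*(iii) $\|g*W\|\prec\sqrt n\|g\|$ and $\langle W,g*W\rangle-\mathrm E\langle W,g*W\rangle\prec(n\Lambda)^{1/2}\|g\|_*$.*

*Proof.* Sobolev's inequality gives $\sum_Q\sup_Qg^2\le C\|g\|_*^2$, the sum being over unit lattice cubes. Hence $\int g^2\lambda\le C\Lambda\|g\|_*^2$ and $\sup|g|\le C\|g\|_*$, and Bernstein's inequality applies.

For the suprema, tile $\mathbb R^d$ by cubes of side $n$, and call a cube heavy if its $\lambda$-mass exceeds $\exp(-2\log^pn)$. Within distance $n$ of the heavy cubes use a net and a union bound. With probability at least $1-n\exp(-2\log^pn)$, no other cube contains two observations. Then $|g*W|\le C\|g\|_*$ at all remaining points.

Part (ii) follows from Burkholder's inequality for the Doob martingale of $F$, with moments of order $\log^pn$. Part (iii) follows from (ii). Indeed, resampling changes the first statistic by at most $2\|g\|$. It changes the second by $\prec\Lambda^{1/2}\|g\|_*$, by (i) applied conditionally on the old and new values of $X_1$. ∎

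Let $\mathcal H$ be a geometric grid of ratio $1+n^{-3}$ in $[n^{-A}/2,2n^A]$. Between neighbouring grid points the loss of (1.1) changes by $O(1/n)$ in the above units. It therefore suffices to compete with $\mathcal H$. Put
$$U_h=\frac{\sum_{i\ne j}K_h(X_i-X_j)}{n(n-1)},\quad\mathrm{CV}(h)=\|\tilde f_h\|^2-2U_h,\quad\epsilon_h=U_h-\langle\tilde f_h,f\rangle,\quad S_h=\frac{\theta\hat\Lambda}{n^2h^d}.$$

**Lemma 2.** *Let $h<h'$ and work at bandwidth $h$. Put $D=K-K_{h'/h}$ and $\delta^2=1+\|D\lambda\|^2+n\|D\|^2$. In these units each of*
$$\epsilon_h-\epsilon_{h'},\qquad\|\tilde f_h-\tilde f_{h'}\|^2,\qquad\mathrm{CV}(h)-\mathrm{CV}(h')$$
*differs from its mean by $\prec\Lambda^{1/2}\delta$. The first mean is zero and the second lies in $[(\delta^2-1)/2,\delta^2]$. Consequently, in the original units, w.o.p.*
$$|\epsilon_h-\epsilon_{h'}|\le\tfrac1{64}\{\|\tilde f_h-\tilde f_{h'}\|^2+S_h+S_{h'}\}\quad\text{for all }h,h'\in\mathcal H.\tag{3.1}$$

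*Proof.* Each quantity is a constant plus $\langle W,g_1*\lambda\rangle+\langle W,g_2*W\rangle$, with $|\check g_j|\le C|\check D|\le C\kappa$. Splitting frequencies at $|\xi|=\log n$ gives $\|g_1*\lambda\|_*+\sqrt n\|g_2\|_*\le C\delta\log^dn$, so Lemma 1 applies. The second mean is $(1-1/n)\|D\lambda\|^2+n\|D\|^2$. It follows that $\delta\prec\|DN\|+\Lambda^{1/2}$, which gives (3.1). ∎

The next lemma adapts $Q$-aggregation (Dai, Rigollet and Zhang, 2012; Bellec, 2017).

**Lemma 3.** *Suppose a data-based rule marks some $h\in\mathcal H$ and attaches to each marked $h$ a direction $\Psi$. Suppose that w.o.p., at each marked bandwidth,*
$$\langle e,\Psi\rangle\ge(\theta\hat\Lambda)^{1/2}\|\Psi\|>0.\tag{3.2}$$
*Then there is an estimator $\hat f_0$ such that w.o.p. $\|\hat f_0-f\|^2-\|\tilde f_h-f\|^2$ is at most $-S_h/16$ for all marked $h$, and at most $S_h/4$ for all other $h\in\mathcal H$.*

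*Proof.* Let $B_h=S_h/8$ if $h$ is marked and $B_h=-S_h/8$ otherwise. A subscript $\pi$ denotes an average with respect to a probability vector $\pi$ on $\mathcal H$. Choose $\pi$ to minimize
$$\tfrac12\|\tilde f_\pi\|^2+\sum_j\pi_j(\tfrac12\|\tilde f_j\|^2-2U_j-B_j).$$
Fix $h$ and put $V=\sum_j\pi_j\|\tilde f_j-\tilde f_h\|^2$. The derivative towards the vertex $h$ is nonnegative. With (3.1) this gives
$$\|\tilde f_\pi-f\|^2\le\|\tilde f_h-f\|^2-\tfrac12V-B_h+B_\pi+\tfrac1{32}(V+S_h+S_\pi).$$

For marked $j$, rescale the direction to a function $g_j$ in the original units with $\|g_j\|^2=S_j$. By (3.2), $\langle f-\tilde f_j,g_j\rangle\ge S_j$. Put $\hat f_0=\tilde f_\pi+\frac14\sum'\pi_jg_j$, where $\sum'$ runs over marked $j$. Then
$$\|\hat f_0-f\|^2-\|\tilde f_\pi-f\|^2\le{\sum}'\pi_j\{\tfrac12\langle\tilde f_\pi-\tilde f_j,g_j\rangle-\tfrac7{16}S_j\}\le\tfrac14V-\tfrac3{16}{\sum}'\pi_jS_j.$$
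The two bounds add up to at most $\|\tilde f_h-f\|^2-B_h+S_h/32$. ∎

All our estimators have norm at most $n^C$, and we finally replace them by their positive parts. This cannot increase the loss, and it makes $\|\hat f-f\|^2-\|\tilde f_h-f\|^2\le n^C$ for every sample. Exceptional events can therefore be ignored in upper bounds on the risk.

**Proof of Theorem 1.** For the upper bound, mark $h$ when the following condition fails :

(C1) $\sup|\phi*Y|\le\theta\hat\Lambda^{1/2}\|\phi\|_*$.

Since $e=Y-W$, Lemma 1(i) shows that a translate of $\pm\phi$ then satisfies (3.2). If (C1) holds, then $\hat\Lambda\le\Lambda_0+n/\ell+C\theta\hat\Lambda^{1/2}\ell^{3/2}$, so $\hat\Lambda\le C\theta^2n^{3/4}$. Lemma 3 gives $r_n\le C\theta^3n^{-1/4}$.

For the lower bound we construct a prior under which $KN$ is almost the Bayes rule. We allow $d=1$ or $2$. Let $L=L_0n^{1/4}$ and work at bandwidth $1/L$. Constants below do not depend on $L_0$.

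Let $\Gamma$ be a centred stationary Gaussian field with spectral density $\kappa/(\alpha+L^{-1})$. Its paths are smooth. Its variance $\sigma^2$ is at most $CL^{1/2}$ if $d=1$ and $C\log L$ if $d=2$. Define
$$u^2(x)=\frac n{L^d}\prod_j\tfrac12\operatorname{sech}^2\frac{x_j}L,\qquad\eta=u^2\Big(1+\tfrac12\sin\frac{2\Gamma}u\Big),\qquad\lambda=\frac{n\eta}{\int\eta}.$$
For $d=1$ the corresponding densities are as described in the theorem. Expectations now include the prior.

The derivative of the log likelihood with respect to $\Gamma$ is the measure $bW$, where $b=u\cos(2\Gamma/u)/\eta$. For fixed data its total variation is bounded. Gaussian integration by parts therefore gives
$$\mathrm E\{V-K(bW)\mid N\}=0,\qquad V=(1+L^{-1})\Gamma-K\Gamma.$$
The field $V$ has spectral density $\kappa(\alpha+L^{-1})$. Since $e=y-KW$,
$$\mathrm E(e\mid N)=\mathrm E[\{y-uV\}+\{uK(bW)-KW\}\mid N].\tag{3.3}$$
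We claim that both braces have mean squared norm at most
$$\mathcal E=C\{n^2L^{-d-4}+\sigma^2nL^{-2}+\sigma^4(L\log n)^d\}.$$

For the second brace, use $\lambda\le3u^2$, $|ub-1|\le C\min(1,|\Gamma|/u)$ and $|\nabla\log u|\le C/L$. Its mean squared norm is at most
$$\mathrm E\iint K^2(t-x)\{u(t)b(x)-1\}^2\lambda(x)\,dx\,dt\le CnL^{-2}+C\int\min(u^2,\sigma^2)\le\mathcal E.$$

For the first, write $\eta=u^2+u\Gamma+\eta_1$ with $|\eta_1|\le C\min(\Gamma^2,u|\Gamma|)$. Then
$$\eta^\circ-uV=(u^2)^\circ+\{uK\Gamma-K(u\Gamma)\}-L^{-1}u\Gamma+\eta_1^\circ.$$
Up to constants, these four terms have mean squared norms at most $n^2L^{-d-4}$, $\sigma^2nL^{-2}$, $\sigma^2nL^{-2}$ and $\sigma^4(L\log n)^d$. Moreover,
$$\|y-uV\|\le2\|\eta^\circ-uV\|+\frac2n\|uV\|\int u|\Gamma|.$$
By Gaussian fourth moments the last term has mean square at most $C\sigma^2L^d$. This proves the claim.

By (3.3), every estimator $\hat\lambda$ satisfies
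$$\mathrm E\|\hat\lambda-\lambda\|^2\ge\mathrm E\|e\|^2-\mathrm E\|\mathrm E(e\mid N)\|^2\ge\mathrm E\|e\|^2-4\mathcal E.\tag{3.4}$$

Now let $d=1$, so that $\mathcal E\le\{CL_0^{-4}+o(1)\}n/L$. Given $\lambda$, the risk of $K_{\sqrt s}N$ is
$$R(s)=\int\frac{(1-\kappa^s)^2}{\alpha^2}|\check y|^2+n\int\kappa^{2s}-\frac1n\int\kappa^{2s}|\check\lambda|^2.\tag{3.5}$$
Hence $\mathrm E\sup_{|s-1|\le1/2}|R''(s)|\le Cn$. Also $R'(1)=\langle y,\psi*y\rangle+\text{constant}+O(n/L)$, where $\check\psi=\xi^2\kappa/\alpha$.

Replacing $y$ by $uV$ changes this quadratic form by at most $C(n\mathcal E)^{1/2}$ in mean. By Wick's formula and dominated convergence, the resulting Gaussian quadratic form has variance
$$\{2+o(1)\}\int u^4\int(\check\psi\kappa\alpha)^2\ge cn^2/L.$$
The $L_1$ and $L_2$ norms of Gaussian polynomials of degree two are comparable. Thus $\mathrm E|R'(1)|\ge cnL^{-1/2}$ when $L_0$ is large.

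Take $\varepsilon$ to be a small multiple of $L^{-1/2}$. Taylor's formula gives
$$\mathrm E\min\{R(1-\varepsilon),R(1+\varepsilon)\}\le\mathrm ER(1)-cn/L.$$
Since $\mathrm ER(1)=\mathrm E\|e\|^2$, comparison with (3.4) for a large fixed $L_0$ gives $r_n\ge c/L$. ∎

**Proof of Theorem 2.** The last assertion is (3.4) with $d=2$ and $L_0=1$. We construct the estimator and bound its risk in seven steps.

*Step 1 : Filters and constants.* Let $\chi$ be a smooth radial function with values in $[0,1]$ and compact support in $\mathbb R^d\setminus\{0\}$. It equals one on a large annulus, fixed in Step 6 for $d=2$. Let $P,G,H$ be radial filters with $\check P=\chi$, $\check G=\chi\kappa/\alpha$, and $\check H=-\log\alpha$ near the support of $\chi$.

In double integrals $\xi_1+\xi_2+\xi_3=0$, and a subscript $j$ on $\chi,\kappa,\alpha,\check H$ means evaluation at $\xi_j$. Put
$$a(\xi_1,\xi_2)=\chi_1\chi_2\chi_3\frac{\kappa_1}{\alpha_1}(\kappa_2-\kappa_3),\qquad\gamma=\iint a\,\kappa_1\kappa_2=\frac12\iint\chi_1\chi_2\chi_3\frac{\kappa_1^2}{\alpha_1}(\kappa_2-\kappa_3)^2>0,$$
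$$\nu=\iint a(\xi_1,\xi_2)\{a(\xi_1,\xi_2)+a(\xi_2,\xi_1)\}\alpha_1\alpha_2,\qquad c_1=\frac18\int\frac{\chi^2|\nabla\kappa|^2}\alpha,\qquad c_2=\frac{\gamma^2}\nu.$$
Interchanging $\xi_2$ and $\xi_3$ shows that $\iint a=0$.

For a function $v$, let $[v,K]g=v\cdot Kg-K(vg)$. This operator is skew-symmetric. Therefore $T[w]=P[w\cdot GY,K]PY$ is orthogonal to $Y$ for every bounded $w$, and
$$\langle e,T[w]\rangle=-\langle W,T[w]\rangle=\int w\,(GY)\{(PY)(KPW)-(KPY)(PW)\}.\tag{3.6}$$

*Step 2 : The marking rule.* Let $\tau=\sqrt n\,\theta^{-30}$, $\check\rho=\check\beta^2\alpha$ and $Z_j(t)=Z(t+u_j)$. At each $h\in\mathcal H$ check (C1) and then the following conditions, in order. Mark $h$ at the first failure.

(C2) $\sup|Z|\le\theta\hat\Lambda^{1/2}$ ;

(C3) $\|Z\|\le\theta\sqrt n$ ;

(C4) $\|K_\ell Y\|\le\theta\hat\Lambda^{1/2}$ ;

(C5) $|\int ZZ_1-n\rho(u_1)|\le n^{0.76}$ for all $|u_1|\le\ell$ ;

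(C6) $\hat\Lambda>2\Lambda_0$ ;

(C7) for $1\le k\le4$, all $|u_j|\le\ell$, and all cells $Q$ of the lattice $\ell\mathbb Z^d$ with $\sup_Q\hat m\ge\tau/4$,
$$\Big|\int_Q\Big\{\prod_{j=1}^kZ_j-\hat m\sum_{j=2}^k\rho(u_1-u_j)\prod_{i\ne1,j}Z_i\Big\}\Big|\le\ell^2n^{k/4-0.04}\ ;$$

(C8) $\mathrm{CV}(h')-\mathrm{CV}(h)\ge\frac12\|\tilde f_{h'}-\tilde f_h\|^2$ for all $h'\in\mathcal H$ with $h'\le h/2$.

We show that each failure supplies a direction satisfying (3.2). Translations and shifts are chosen from a countable dense set, so the rule is measurable.

For (C1) and (C2) use translates of $\pm\phi$ and $\pm\beta$. For (C3) use $\Psi=\beta*Z$, since $\langle e,\Psi\rangle\ge\|Z\|(\|Z\|-\|\beta*W\|)$ and $\hat\Lambda\le Cn$.

For (C4) use $T_0=K_\ell K_\ell Y$. Lemma 1(iii) gives $\|K_\ell(Y-y)\|\prec n^{-1/10}$ and
$$\langle e,T_0\rangle-\|K_\ell Y\|^2+\langle W,K_\ell K_\ell y\rangle=-\langle W,K_\ell K_\ell(W-KW)\rangle\prec n\ell^{-d-2}\le n^{1/5}.\tag{3.7}$$
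As $\langle W,K_\ell K_\ell y\rangle\prec\Lambda^{1/2}\|K_\ell y\|$, this implies (3.2).

By Lemma 1, w.o.p. the later conditions are reached only if the nonrandom bounds
$$\sup|\beta*(\lambda-m)|\le C\theta\ell\Lambda^{1/2},\qquad\sup|\beta*y|+\|K_\ell y\|\le C\theta\Lambda^{1/2},\qquad\|\beta*y\|\le2\theta\sqrt n\tag{3.8}$$
hold. We assume them from now on.

If $d\ge3$, then $\sup m\le n^{2/5}$ and (3.8) gives $\Lambda\sim\Lambda_0$. So (C6) fails w.o.p., and (C7) and (C8) are not reached.

If $d=2$, the frequencies of $m$ above $\ell^{-1}\log n$ are negligible, so
$$\|\Delta m\|\le\{2+o(1)\}\|K_\ell y\|+1.\tag{3.9}$$
Using $|\check m|\le n$ at low frequencies and the Cauchy–Schwarz inequality elsewhere,
$$\int|\check m|\le C(\sqrt n+n^{1/4}\|\Delta m\|),\qquad\int|\xi||\check m|\le C(1+\|\Delta m\|\sqrt{\log n}).\tag{3.10}$$
With (3.8) this yields, for every filter $\psi$,
$$\Lambda\le C\theta^2\sqrt n,\qquad\sup|\nabla m|\le\theta^3n^{1/4},\qquad\sup\Big|\psi*\lambda-m\int\psi\Big|\lesssim n^{0.45}.\tag{3.11}$$
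In every dimension $d\ge2$ we now have $\sup|Z|+\sup|\beta*W|\lesssim n^{1/4}$. Resampling one observation changes each of these two fields by a function with bounded $L_1$ and $L_\infty$ norms.

For (C5) use $\Psi=\pm\beta*Z_1$, for which $\langle e,\Psi\rangle=\pm\int(Z-\beta*W)Z_1$. By Lemma 1(ii), $\int(\beta*W)Z_1-n\rho(u_1)\lesssim n^{3/4}$. Since $\|\Psi\|\le\theta\sqrt n$, (3.2) follows.

The statistic $\int ZZ_1$ is also within $\lesssim n^{3/4}$ of its mean. Subtract the contribution of $W$, whose spectrum is $n\check\beta^2\alpha^2$ up to a negligible term, and integrate over $u_1$. It follows that after (C5) we may assume
$$\int\check\psi|\check y|^2=n\int\check\psi\,\alpha\kappa+O(n^{0.76}),\tag{3.12}$$
uniformly over bounded sets of filters $\psi$.

For (C6) use $\Psi=T[1]$. Both products in (3.6) have the form $(\psi_1*Y)(\psi_2*Y)(\psi_3*W)$, with the $\check\psi_j$ even and compactly supported away from zero. Put $g_1=\psi_1^\circ\psi_3$, $g_2=\psi_2^\circ\psi_3$ and $g_3=\psi_1^\circ\psi_2^\circ\psi_3$. The mean of such a product is
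$$(g_1*\lambda)(\psi_2*y)+(g_2*\lambda)(\psi_1*y)+g_3*\lambda,\tag{3.13}$$
apart from terms with a factor $1/n$, whose $L_1$ norm is $\lesssim n^{3/4}$.

Split $\check g_1$ smoothly into a part supported in a small ball about zero and a part vanishing near zero. The first part produces a function with spectrum away from zero, which integrates to zero. The second part applied to $\lambda$ is a filter applied to $y$, because $\check\lambda=\check y/\alpha$. So (3.12) evaluates its contribution. Treat $g_2$ in the same way. The integral of (3.13) is then
$$n\iint\check\psi_1(\xi_1)\check\psi_2(\xi_2)\check\psi_3(\xi_3)(\alpha_1\kappa_2+\kappa_1\alpha_2+\alpha_1\alpha_2)+O(n^{0.76}).$$
The last factor equals $1-\kappa_1\kappa_2$, and hence $\mathrm E\langle e,T[1]\rangle=\gamma n+O(n^{0.76})$.

When (C6) fails we may assume $\Lambda\le3\Lambda_0$. By Lemma 1(ii), $\langle e,T[1]\rangle$ differs from its mean by $\prec\sqrt n\theta^2\Lambda\le3n\theta^{-3}$. Also $\|T[1]\|\le C\|Z\|\sup|Z|\le C\theta^2(n\Lambda)^{1/2}$. Thus $\langle e,T[1]\rangle$ is positive and
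$$\langle e,T[1]\rangle^2/\|T[1]\|^2\ge cn/(\theta^4\Lambda)\ge c\theta^6\Lambda,$$
which gives (3.2).

For $d\ge3$ every bandwidth is now marked w.o.p., and Lemma 3 proves the theorem. **From here on $d=2$.**

For (C7) use $\Psi=\pm\beta*\{(1_Q\prod_{j\ge2}Z_j)(\cdot-u_1)\}$, whose norm is $\lesssim\ell n^{(k-1)/4}$. Since $\sup|\hat m-m|\lesssim n^{0.05}$, the cells concerned belong w.o.p. to a nonrandom family of polynomial size. They include every cell meeting $\Omega=\{m\ge\tau/2\}$. It suffices to show that
$$\int_Q\Big\{(\beta*W)(\cdot+u_1)\prod_{j\ge2}Z_j-m\sum_{j\ge2}\rho(u_1-u_j)\prod_{i\ne1,j}Z_i\Big\}\lesssim\ell^2n^{k/4-0.05}.\tag{3.14}$$
The left side is within $\lesssim n^{(k+1)/4}$ of its mean, by Lemma 1(ii). Expand the mean in cumulants containing the first factor. Those of order three or more are $O(\Lambda)$, and
$$\operatorname{cov}\{(\beta*W)(t+u_1),Z_j(t)\}-m(t)\rho(u_1-u_j)\lesssim n^{0.45}.$$
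To see the latter, let $g$ be a product of translates of $\beta$ and $\beta^\circ$. Then $(1-\Delta)^2g$ has bounded total variation, because $\nabla\beta$ is bounded, $\nabla^2\beta\in L_2$ and $\nabla^3\beta\in L_1$. So (3.8) bounds $\int g(\lambda-m)$, and (3.11) bounds the variation of $m$. This proves (3.14).

For (C8) use $\Psi=\tilde f_{h'}-\tilde f_h$, and note that
$$\mathrm{CV}(h')-\mathrm{CV}(h)=\|\Psi\|^2-2\langle f-\tilde f_h,\Psi\rangle-2(\epsilon_{h'}-\epsilon_h).$$
Apply Lemma 2 at the smaller bandwidth $h'$. There $\Lambda\lesssim\sqrt n$ and $\delta^2\ge cn$, so all three deviations are $o(\|\Psi\|^2)$. Failure of (C8) gives $\langle f-\tilde f_h,\Psi\rangle\ge\|\Psi\|^2/5$, and (3.2) follows.

*Step 3 : Critical bandwidths and the estimator.* Let $\Pi(u_1,\dots,u_k)$ be the sum over pairings of the products of $\rho(u_i-u_j)$, with $\Pi=0$ for odd $k$. Call $h\in\mathcal H$ *critical* for $f$ if (3.8) and (3.12) hold, $\Lambda\ge\frac32\Lambda_0$, and
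$$R(\tilde f_{h'},f)-R(\tilde f_h,f)\ge c/(nh'^2)\qquad(h'\in\mathcal H,\ h'\le h/2),\tag{3.15}$$
$$\Big|\mathrm E\int_Q\prod_{j\le k}Z_j-\Pi\int_Qm^{k/2}\Big|\le\ell^2n^{k/4-0.03}\qquad(k\le4,\ |u_j|\le\ell,\ Q\cap\Omega\ne\emptyset).\tag{3.16}$$
This property is nonrandom. W.o.p. every unmarked bandwidth is critical. Indeed, (3.15) follows from (C8) and Lemma 2, and (3.16) follows from (C7) by induction on $k$ and Lemma 1(ii).

Let $\omega:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,1/2]$ and one on $[1,\infty)$. Put
$$w=\frac{\omega(m/\tau)}m,\quad v=\int_0^m\omega(z/\tau)\frac{dz}z,\quad T_1=\tfrac12P[v,H]PY,\quad T_2=\frac\gamma\nu T[w],\quad T=T_0+T_1+T_2.$$
Define $\hat w,\hat v,\hat T$ in the same way, with $\hat m$ in place of $m$.

If every bandwidth is marked, our estimator is $\hat f_0$ of Lemma 3. Otherwise let $h_0$ be the smallest unmarked bandwidth, and let $\hat h$ minimize CV on $[h_0/2,2h_0]$. Compute $\hat T$ at $h_0$ and take
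$$\hat f(x)=\tilde f_{\hat h}(x)+\frac1{nh_0^2}\hat T(x/h_0).\tag{3.17}$$
If $f$ has no critical bandwidth, Lemma 3 gives the required bound. We may therefore work at a critical bandwidth.

The unit of Remark 2 is $M=n^{-1}\int m^2$. Since $\sup m\ge\Lambda_0/3$, (3.11) gives
$$c\sqrt n\,\theta^{-26}\le M\le C\Lambda.$$
In particular $\tau=o(M)$ and $n^{0.49}=o(M)$. The weights vanish outside $\Omega$, which has area $\lesssim\sqrt n$. By (3.9) and (3.11),
$$w\lesssim n^{-1/2},\qquad\sup|\nabla v|+\|\nabla^2v\|\lesssim n^{-1/4},\qquad\sup|\nabla w|+\|\nabla^2w\|\lesssim n^{-3/4}.\tag{3.18}$$

Let $q$ be supported in $\Omega$, with $\sup|q|\lesssim1$ and $\int|\nabla q|\lesssim n^{1/4}$. By Poincaré's inequality, replacing $q$ by its cell averages changes it by $\lesssim n^{0.45}$ in $L_1$. Thus (3.16) and Lemma 1(ii) give
$$\int q\prod_{j\le k}Z_j-\Pi\int qm^{k/2}\lesssim n^{k/4+0.47},\tag{3.19}$$
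both w.o.p. and in expectation.

Formula (3.19) may be integrated over the shifts against any rapidly decreasing function. So, up to degree four, filtered versions of $Y$ have the weighted moments of $\sqrt m$ times a Gaussian field with spectral density $\alpha$. Taking $k=2$ and subtracting the contribution of $W$, we get for even filters
$$\int q\,(\psi_1*y)(\psi_2*y)-\int qm\int\check\psi_1\check\psi_2\,\alpha\kappa\lesssim n^{0.97}.\tag{3.20}$$

*Step 4 : The gain from the corrections.* Write $\approx$ for equality up to $O(n^{0.49})$, w.o.p. where appropriate, and abbreviate $\omega(m/\tau)$ to $\omega$.

Repeat the calculation following (3.13) with the weight $w$, using (3.20) in place of (3.12). The part that previously integrated to zero is the Laplacian of a function of size $\lesssim n^{3/4}$. It now contributes $\lesssim n^{3/4}\int|\Delta w|\lesssim n^{1/4}$. Hence
$$\mathrm E\langle e,T_2\rangle\approx c_2\int\omega.$$

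By skew-symmetry, $\langle e,T_1\rangle=\frac12\int v\{(HPW)(PY)-(PW)(HPY)\}$. Its mean is $\approx\int v\,(g*\lambda)$, where
$$\check g(\xi_1)=\tfrac14\int\chi_2\chi_3(\check H_2-\check H_3)(\kappa_2-\kappa_3)\,d\xi_2=c_1|\xi_1|^2+O(|\xi_1|^4).$$
As $\check g$ is smooth and radial, $g=-\Delta\psi$ for a filter $\psi$ with integral $c_1$. Since $\int|\Delta v|\lesssim1$, (3.11) yields
$$\mathrm E\langle e,T_1\rangle\approx-c_1\int m\,\Delta v=c_1\int\omega\frac{|\nabla m|^2}m.$$

By Taylor's formula and (3.18), up to errors of norm $\lesssim1$,
$$T_1=\tfrac12\nabla v\cdot\{PP(xH)*Y\},\qquad T_2=(\gamma/\nu)\,w\,T[1],$$
where $xH$ is the vector of odd filters $x_jH(x)$. Apply (3.19). In $\|T_2\|^2$ the pairing within each copy of $T[1]$ vanishes because $\chi(0)=0$, and the other two pairings give $\nu$. We obtain
$$\|T_1\|^2\approx\frac18\int\frac{\chi^4|\nabla\kappa|^2}\alpha\int\omega^2\frac{|\nabla m|^2}m,\qquad\|T_2\|^2\approx c_2\int\omega^2,\qquad\langle T_1,T_2\rangle\approx0.$$
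Also $\langle T_0,T_1+T_2\rangle\approx0$, since $\chi\check K_\ell$ is smaller than any power of $n$.

Define
$$\mathcal G=\|K_\ell y\|^2+c_1\int\omega\frac{|\nabla m|^2}m+c_2\int\omega,$$
and let $\Xi$ be $\langle W,K_\ell K_\ell y+T_1+T_2\rangle$ minus its mean. By (3.7), $\chi\le1$ and $\omega\le1$, w.o.p.
$$\|T\|^2-2\langle e,T\rangle\le-\mathcal G+2\Xi+O(n^{0.49}).\tag{3.21}$$

We need four further facts.

(a) *Estimating the weights is harmless.* Lemma 1 gives $\sup|\nabla(\hat m-m)|\lesssim n^{-0.15}$. Hence $|\hat w-w|\lesssim n^{-0.95}$, $|\nabla(\hat v-v)|\lesssim n^{-0.65}$ and $\|\hat T-T\|\lesssim n^{-0.15}$. This difference has spectrum in the support of $\chi$, and $\|\beta*e\|\lesssim\sqrt n$. It therefore changes the loss by $\approx0$.

(b) *If $|s-1|\le Cn^{-0.24}$, then $\langle K_{\sqrt s}N-KN,T\rangle\approx0$.* Indeed, $K_{\sqrt s}N-KN=(s-1)\psi*Y$ with $\psi$ in a bounded set of even filters. We have $|\langle\psi*Y,T_0\rangle|\le C\|K_\ell Y\|^2\lesssim\sqrt n$. By (3.19), $\langle\psi*Y,T_j\rangle\lesssim n^{0.72}$ for $j=1,2$. Here the Gaussian term vanishes for $T_1$ because its filter is odd, and for $T_2$ because the degree is odd.

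(c) *We have $\Xi\lesssim\sqrt n$, and critical bandwidths with ratio $1+\varepsilon$, $|\varepsilon|\le Cn^{-0.24}$, have values of $\Xi$ differing by $\approx0$.* The first claim follows from Lemma 1(i) and (ii), because resampling changes $\langle W,T_1+T_2\rangle$ by $\lesssim1$.

For the second, use common units. The filters differ by $O(|\varepsilon|)$ in every Schwartz seminorm, and $Y$ changes by $\varepsilon\psi*Y$ for a bounded family of filters $\psi$. Up to negligible terms, $\check m$ and the transform of $K_\ell K_\ell y$ change by relative amounts $\lesssim|\varepsilon|$. By (3.10), $w$ and $\nabla v$ change by $\lesssim|\varepsilon|n^{-1/2}$ and $\lesssim|\varepsilon|n^{-1/4}$. The same argument then bounds the difference by $\lesssim|\varepsilon|\sqrt n$.

(d) *$\operatorname{var}\Xi\le C\Lambda(\mathcal G+n^{0.49})$.* The linear part has variance at most $C\Lambda\|K_\ell y\|^2$. For a suitable positive, rapidly decreasing $\psi_0$, put $V^2=1+\psi_0*\{Z^2+(\beta*W)^2\}$. Removing the $i$-th point from $N$ changes $\langle W,T_1+T_2\rangle$ by at most $C\,\psi_0*(|\nabla v|V+wV^2)$, evaluated at that point. The Efron–Stein and Jensen inequalities bound the variance by
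$$C\,\mathrm E\Big\{\hat\Lambda\int(|\nabla v|^2V^2+w^2V^4)\Big\}.$$
Now use (3.19), (3.11) and $\mathrm E(\beta*W)^4\le C\{(\beta*\lambda)^2+\beta*\lambda\}$.

*Step 5 : The cost of cross-validation.* Regard the risk $R$, the loss ISE and CV as functions of the squared bandwidth $s$, in the units of a critical $h$. By (3.5) and (3.12),
$$R(s)-R(1)=n\int\frac{(\kappa^s-\kappa)^2}\alpha+O(n^{0.76}).\tag{3.22}$$
This holds uniformly on compact subsets of $(0,\infty)$, together with its derivatives.

The squared bias increases with $s$, and $\int\kappa/\alpha=\infty$ in the plane. By (3.12), therefore, $R(s)-R(1)\ge n$ for all $s$ beyond some constant. Small $s$ are covered by (3.15).

So $R$ has a local minimizer $s_*=1+O(n^{-0.24})$ whose risk is no larger than that of any grid bandwidth. Moreover, on the grid,
$$R(s)-R(1)\ge cn\max(1,s^{-1})\qquad\text{if }|\log s|\ge0.1.\tag{3.23}$$
Two critical bandwidths cannot each have a larger risk than the other. Hence all of them lie within a factor $1+O(n^{-0.24})$ of the same $h_*=h\sqrt{s_*}$.

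Put $\dot\kappa=-|\xi|^2\kappa/2$ and $J=\int\dot\kappa^2/\alpha$. The derivatives of CV and ISE have means equal to those of $R$. Apart from an $O(\Lambda)$ term in CV, each derivative is a constant plus
$$\langle W,\psi*y\rangle+\langle W,g*W\rangle\tag{3.24}$$
for even filters $\psi,g$. By (3.12) and Lemma 1, its fluctuation is $\prec(n\Lambda)^{1/2}$.

Since $R'(s_*)=0$, it follows that $\hat s-s_*\prec(\Lambda/n)^{1/2}$, where $\hat s=(\hat h/h)^2$. Near $s_*$ both second derivatives equal $2nJ\{1+O(n^{-0.24})\}$. Taylor's formula gives
$$\mathrm{ISE}(\hat s)-\mathrm{ISE}(s_*)\approx\mathcal Q=\frac{\frac12\mathrm{CV}'(s_*)^2-\mathrm{CV}'(s_*)\,\mathrm{ISE}'(s_*)}{2nJ},\qquad\mathcal Q\prec\Lambda.\tag{3.25}$$

Two expressions of the form (3.24) have covariance
$$nM\Big\{\int(\check\psi_1\check\psi_2\,\alpha\kappa+2\check g_1\check g_2)+o(1)\Big\}.\tag{3.26}$$
To verify this, consider first the linear parts. Their covariance is
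$$\int(\psi_1*y)(\psi_2*y)\lambda-n^{-1}\langle\lambda,\psi_1*y\rangle\langle\lambda,\psi_2*y\rangle.$$
Writing $\lambda=m+(\lambda-m)$ and using (3.8), we get $\langle\lambda,\psi_j*y\rangle\lesssim n^{1.225}$. In the first integral, replacing $\lambda$ by $m$ costs $\lesssim n^{1.45}$ by (3.8). Inserting the factor $\omega$ costs $O(n\tau)$ by (3.12). Then (3.20) evaluates it.

By Hoeffding's decomposition, the quadratic parts have covariance $2\langle\lambda,(g_1g_2)*\lambda\rangle+O(\Lambda^2)$, which (3.11) evaluates. The mixed covariances are $\lesssim n^{3/4}$. This proves (3.26).

Up to $O(n^{-0.24})$, the pair $(\check\psi,\check g)$ is $(-4\dot\kappa,-2\dot\kappa\alpha)$ for $\mathrm{CV}'(s_*)$ and $(2\dot\kappa(\kappa-\alpha)/\alpha,\,2\dot\kappa\kappa)$ for $\mathrm{ISE}'(s_*)$. Hence
$$\frac{\mathrm E\mathcal Q}M\to\frac2J\int\dot\kappa^2(1+\kappa^2)=\frac9{32\{\zeta(3)-1\}}<1.392,\tag{3.27}$$
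where $\zeta$ is the Riemann zeta function.

*Step 6 : The gain exceeds the cost.* We first find the limits of $c_1$ and $c_2$ as $\chi\uparrow1$, by dominated convergence. With $x=|\xi_1|^2/2$,
$$\int\kappa_2^p\kappa_3^q\,d\xi_2=\frac{e^{-pqx/(p+q)}}{2\pi(p+q)}.$$
Let $\Phi(t)=\int_0^\infty e^{-2x}(1-e^{-tx})(1-e^{-x})^{-1}dx$, so that
$$\Phi(\tfrac12)=\tfrac53-2\log2,\qquad\Phi(\tfrac23)=\tfrac{11}{10}+\tfrac\pi{2\sqrt3}-\tfrac32\log3.$$
Then
$$c_1\to\frac{\zeta(2)-1}{8\pi},\qquad4\pi^2\gamma\to\tfrac12\Phi(\tfrac12)=0.14018\ldots,$$
$$4\pi^2\nu\to\Phi(\tfrac12)-\tfrac13\Phi(\tfrac23)+\tfrac1{20}=0.21071\ldots.$$
The term $1/20$ is $4\pi^2\iint\kappa_1\kappa_2(\kappa_2-\kappa_3)(\kappa_1-\kappa_3)$. Thus $2\pi\sqrt{c_2}$ tends to a limit exceeding $0.305$.

We use three inequalities in the plane :
$$\|g\|_4^4\le\frac{16}{27\pi}\|g\|^2\|\nabla g\|^2,\qquad\|g\|^4\le\frac4{\pi j^2}\|g\|_1^2\|\nabla g\|^2,\qquad\pi k^2\|g\|\le|O|\,\|\Delta g\|.\tag{3.28}$$

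- The first, for $g\in H^1$, follows from Beckner's (1975) inequality $\|g\|_4^4\le\frac{16}{27}(\int|\check g|^{4/3})^3$. Apply Hölder's inequality with the weight $t+|\xi|^2$ and optimize over $t$.
- The second, for $g\in H^1\cap L_1$, is the sharp Nash inequality of Carlen and Loss (1993). Here $j>3.83$ is the first positive zero of the Bessel function $J_1$.
- The third, for $g\in C_c^\infty(O)$ with $O$ bounded and open, is the theorem of Nadirashvili (1995). Here $k>3.19$, and $k^4$ is the first eigenvalue of the clamped unit disc.

Let $O=\{m>\tau\}$. Apply the first inequality to $g=(\sqrt m-\sqrt\tau)_+$. As $\|g\|^2\le n$ and $\|g\|_4^4\ge nM(1-4\sqrt{\tau/M})$,
$$\int_O\frac{|\nabla m|^2}m\ge\{1-o(1)\}\frac{27\pi}4M.$$
The second inequality and $\|\nabla m\|^2\le\|m\|\|\Delta m\|$ give $\|\Delta m\|\ge\pi j^2\|m\|^3/(4n^2)$.

Apply the third to $F(m)$, where $F(0)=0$, $F'(z)=\omega\{\log(z/\tau)/\log t\}$ and $t=\sqrt{M/\tau}\to\infty$. We have $\|m-F(m)\|^2\le n\tau t=o(\|m\|^2)$ and $|zF''(z)|\le C/\log t$. Integration by parts gives
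$$\int\frac{(\partial_im)^4}{(m+\varepsilon)^2}=3\int\frac{(\partial_im)^2\,\partial_i^2m}{m+\varepsilon},$$
so $\||\nabla m|^2/m\|\le C\|\Delta m\|$. Therefore $\|\Delta F(m)\|\le\{1+o(1)\}\|\Delta m\|$, and
$$|O|\,\|\Delta m\|\ge\{1-o(1)\}\pi k^2\|m\|.$$

Multiplying the two lower bounds involving $\|\Delta m\|$, we obtain
$$\tfrac14\|\Delta m\|^2+c_2|O|\ge\sqrt{c_2|O|}\,\|\Delta m\|\ge\{1-o(1)\}\sqrt{c_2}\,\frac{\pi jk}2\,M.$$
Now
$$\tfrac{27}{32}\{\zeta(2)-1\}>0.544,\qquad0.305\times3.83\times3.19/4>0.931.$$
In view of (3.9), we can therefore fix $\chi$ so that at every critical bandwidth, for large $n$,
$$\mathcal G\ge1.46\,M.\tag{3.29}$$

*Step 7 : Conclusion.* Work at the critical bandwidth for which $\mathcal G$, converted to the original units, is smallest. Let $\mathcal D$ be the loss of our estimator minus $\mathrm{ISE}(s_*)$. Let $E_0$ be the event that all bandwidths are marked, and put $p_0=\mathrm P(E_0)$.

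Off $E_0$, the bandwidth $h_0$ is critical w.o.p. Apply (3.21), (a) and (b) at $h_0$, and then (c) and (3.25). This gives
$$\mathcal D\le\mathcal Q-\mathcal G+2\Xi+O(n^{0.49}).\tag{3.30}$$

Suppose first that $h_*$ lies in the range of the grid. On $E_0$, Lemma 3 gives $\mathcal D\le-c\theta\Lambda$ w.o.p. By (3.25),
$$\mathrm E(\mathcal Q1_{E_0^c})\le\mathrm E\mathcal Q+p_0\Lambda\log^Cn+o(1).$$
Since $\Xi$ is centred, (d) gives
$$2\,\mathrm E(\Xi1_{E_0^c})\le C\{\Lambda\mathcal G\,p_0(1-p_0)\}^{1/2}\le0.01(1-p_0)\mathcal G+C\Lambda p_0.$$
Combining these bounds with (3.27), (3.29) and $M\le C\Lambda$,
$$\mathrm E\mathcal D\le\{1.392+o(1)\}M-0.99(1-p_0)\mathcal G-\tfrac c2\theta\Lambda p_0\le-0.04\,M.$$
As $M\ge c\sqrt n\,\theta^{-26}$, this proves the theorem for competing bandwidths at least $h_*/2$. Smaller ones are covered by (3.23).

Finally, suppose that $h_*$ lies outside the range of the grid. Then (3.23) applies to every bandwidth in $I_n$, and it suffices to have $\mathrm E\mathcal D\le o(n)$. Off $E_0$ this follows from (3.30). On $E_0$, Lemma 3 gives $\mathcal D\le\mathrm{ISE}(1)-\mathrm{ISE}(s_*)=o(n)$ w.o.p. ∎
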